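\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sO}{\mathsf{O}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{No iteration with prescribed real coefficients converges for all
fixed-point closed quasi nonexpansive mappings on $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The projection method of Bauschke, Chen and Wang finds fixed points of quasi
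nonexpansive mappings that are only fixed-point closed. It computes its
coefficients from the mapping. We show that on $\ell^2$ no coefficients chosen
in advance can replace them, whatever their signs and sizes and however many
past iterates they involve. For each such iteration, the sequence of evaluation
points fails to converge weakly to a fixed point for some $C^\infty$ quasi
nonexpansive mapping that has fixed points and whose Lipschitz constant is as
close to $1$ as we wish. If only a prescribed subsequence is required to
converge, the iteration still fails for a fixed-point closed, possibly
discontinuous, quasi nonexpansive mapping with a unique fixed point.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X$ is a separable infinite-dimensional real Hilbert space,}
\end{equation}
which we identify with any convenient isometric copy. A mapping
$T\colon X\to X$ is \emph{quasi nonexpansive} if $\|Tx-p\|\le\|x-p\|$ for all
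$x\in X$ and $p\in\Fix T$. It is \emph{fixed-point closed} if $x_n\to\bar x$ and
$x_n-Tx_n\to0$ imply $\bar x\in\Fix T$. If the same holds for weak convergence
$x_n\rightharpoonup\bar x$, then $\Id-T$ is \emph{demiclosed} at $0$.

Let $T$ be quasi nonexpansive and fixed-point closed, with
$\Fix T\ne\varnothing$. Bauschke, Chen and Wang \cite[Theorem~2.3]{BCW} proved
that the sequence
\begin{equation}\label{e:bcw}
x_n=P_{C_n}x_0,\qquad
C_n=\{z\in X : \|Tx_i-z\|\le\|x_i-z\|\text{ for all }i<n\},
\end{equation}
converges in norm to $P_{\Fix T}x_0$. The usual explicit iterations are cheaper
than \eqref{e:bcw}, but their convergence theorems assume demiclosedness. We ask
whether this assumption can be removed for any iteration of the following form.

\begin{algorithm}\label{a:lin}
Fix a real array $\Lambda=(\lambda_{n,i})_{0\le i<n}$. Given $T$ and $x_0$, set
\begin{equation}\label{e:lin}
x_n=x_0+\sum_{i<n}\lambda_{n,i}(Tx_i-x_i).
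\end{equation}
\end{algorithm}

By induction, \eqref{e:lin} covers every method in which each new point is a
prescribed affine combination of earlier points and their images. Examples are
the Mann and Ishikawa iterations, Halpern's iteration with anchor $x_0$, and
inertial, over-relaxed and accelerated methods with prescribed parameters. No
sign or growth condition is imposed on $\Lambda$. Thus the iterates may leave the
convex hull of the earlier data, and they are not even bounded a priori. By the
optimality conditions for a projection onto a polyhedron, \eqref{e:bcw} also has
the form \eqref{e:lin}, but its array depends on $T$ and $x_0$.

We give two negative answers.
\begin{itemize}
\item Suppose that $\Lambda$ gives weak convergence to a fixed point under the
demiclosedness assumption. Then, for every $\eps>0$, there is a $C^\infty$,
$(1+\eps)$-Lipschitz, quasi nonexpansive mapping whose iterates from some $x_0$
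all stay within $\eps$ of $x_0$, while the only fixed point is at distance $1$
(Theorem~\ref{t:smooth}).
\item Suppose that only the iterates with indices in a prescribed infinite set
are required to converge, the others being auxiliary evaluation points. Then
every $\Lambda$ still fails for some fixed-point closed quasi nonexpansive
mapping with a unique fixed point (Theorem~\ref{t:aux}).
\end{itemize}

Both proofs use a chain of quarter circles, as in Hundal's example
\cite{Hundal}. Let $(e_m)_{m\ge0}$ be the standard basis of $\ell^2$. For
$m\le t\le m+1$ and $k\geq 1$, put
\[
\gamma(t)=\cos\big(\tfrac\pi2(t-m)\big)e_m+\sin\big(\tfrac\pi2(t-m)\big)e_{m+1},
\]
\[
\gamma_0=e_0,\qquad \gamma_k=\gamma(1+\tfrac12+\dots+\tfrac1k),\qquad
v_k=\gamma_k-\gamma_{k-1}.
\]
The $\gamma_k$ are unit vectors with nonnegative coordinates, and their supports
move off to infinity.

\begin{lemma}\label{l:curve}
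Let $k\ge1$. Then:
\begin{enumerate}
\item $\|v_k\|\le 2/k$.
\item $\scal{v_k}{\gamma_l}\le 2/k^2$ if $l\le k$, and
$\scal{v_k}{\gamma_l}=0$ if $l\ge16k$.
\item $|\scal{v_k}{v_l}|\le 68/k^2$ for every $l\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The curve has speed $\pi/2$.

(ii): The function $t'\mapsto\scal{\gamma(t')}{\gamma(t)}$ is nonincreasing for
$t'\ge t$ and vanishes for $t'\ge t+2$. So $\scal{v_k}{\gamma_l}\le0$ for $l<k$,
while $\scal{v_k}{\gamma_k}=\|v_k\|^2/2$. The last claim follows from
$\sum_{k<j\le16k}1/j\ge2$.

(iii): If $k\ge17l$, then $v_l$ is orthogonal to $\gamma_k$ and $\gamma_{k-1}$
by (ii). Otherwise use (i).
\end{proof}

\section{Smooth mappings}

For $0<\eps<1$, let $\mathcal Q_\eps$ be the class of $C^\infty$ quasi
nonexpansive mappings $T\colon X\to X$ such that $\Fix T\neq\varnothing$ and
$\Id-T$ is $\eps$-Lipschitz. These mappings are $(1+\eps)$-Lipschitz, hence
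fixed-point closed. Call $\Lambda$ \emph{$\eps$-convergent} if \eqref{e:lin}
converges weakly to a fixed point for every $x_0$ and every $T\in\mathcal Q_\eps$
for which $\Id-T$ is demiclosed at $0$.

Fix a $C^\infty$ function $f\colon\RR\to[0,1]$ such that $f(t)=1$ for $t\le1/2$,
and $f(t)=0$ exactly when $t\ge1$. For $\tau,\sigma>0$, define
\begin{equation}
\xi_n(\tau)=\sum_{i<n}\lambda_{n,i}\,\tau f(\xi_i(\tau)),\qquad
B_n(\tau,\sigma)=\sum_{i<n}\lambda_{n,i}\,\tau f(\xi_i(\tau))\,f(2\xi_i(\sigma)).
\end{equation}
One may view $\xi_n(\tau)$ as a clock running at rate $\tau$. Then
$B_n(\tau,\sigma)$ is the part of its advance made before the clock of rate
$\sigma$ expires. The next lemma takes the place of a sign condition on
$\Lambda$.

\begin{lemma}\label{l:clock}
Let $\Lambda$ be $\eps$-convergent. There are $M\ge1$ and $\bar\tau>0$ such that,
for all $\tau,\sigma\in(0,\bar\tau]$:
\begin{enumerate}
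\item $|\xi_n(\tau)|\le M$ and $|B_n(\tau,\sigma)|\le M$ for every $n$.
\item The limits $\xi(\tau)=\lim_n\xi_n(\tau)$ and
$B(\tau,\sigma)=\lim_nB_n(\tau,\sigma)$ exist, and $\xi(\tau)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Suppose not, and let $j\ge1$. There are arbitrarily small
$\tau,\sigma\in(0,1]$ such that
$\max\{|\xi_n(\tau)|,|B_n(\tau,\sigma)|\}\ge16^j$ for some $n$. Take the least
such $n$, set $c=4^{-j}$, and define on $\RR^3$
\[
F(s,t,b)=\big(\tau f(s),\ \sigma f(t),\ c\tau f(s)f(2t)f(cb/2)\big).
\]
For $i\le n$, the iterates \eqref{e:lin} of $\Id+F$ from the origin are
$(\xi_i(\tau),\xi_i(\sigma),cB_i(\tau,\sigma))$, because $c^2|B_i|<1$ for $i<n$.
The $n$th iterate thus has norm at least $4^j$.

Let $p=(4,4,0)$ and $x=(s,t,b)$. Since $f(cb/2)\ne0$ implies $cb<2$, we have
\[
\scal{F(x)}{p-x}\ge\tau f(s)+3\sigma f(t)\ge\tfrac12\|F(x)\|^2 .
\]
Hence, for $0<\kappa<1$, the mapping $S_j(u)=(1-\kappa)(u+F(u+p))$ satisfies
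$\|S_ju\|\le(1-\kappa)\|u\|$. If $\kappa$ is small, its $n$th iterate from $-p$
has norm at least $4^j-6$. Taking first $\tau,\sigma$ and then $\kappa$ small, we
also ensure that the derivatives of orders $1,\dots,j$ of
$u\mapsto2^{-j}S_j(2^ju)-u$ are bounded by $\eps2^{-j}$.

On the Hilbert sum $\bigoplus_j\RR^3$, put $T(u_j)_j=(2^{-j}S_j(2^ju_j))_j$. Then
$T\in\mathcal Q_\eps$, with $\Fix T=\{0\}$. Weak convergence implies convergence
in each summand, so $\Id-T$ is demiclosed at $0$. The iterates from
$(-2^{-j}p)_j$ are unbounded, which contradicts their weak convergence.

(ii): Set $c=\min\{\sigma/10,1/(2M)\}$ and now let
\[
F(s,t,b)=\big(\tau f(s),\ \sigma f(t),\
c\tau f(s)f(2t)f(b^2)+\tau f(2+b)-\tau f(2-b)\big).
\]
Decrease $\bar\tau$ so that $\bar\tau\le1/2$, every such $F$ is $\eps$-Lipschitz,
and $\bar\tau f(t)\le\max\{1-t,0\}$ for all $t$. The fixed point set of $\Id+F$
is $[1,\infty)^2\times[-1,1]$.

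If $f(2t)f(b^2)=0$, each coordinate stays put or moves toward its interval without
overshooting. Otherwise $t<1/2$ and $|b|<1$. In that case the squared distance to
any fixed point drops by at least $\sigma/2$ in the second coordinate, grows by at
most $5c\le\sigma/2$ in the third, and does not grow in the first. So $\Id+F$ is
quasi nonexpansive.

The direct sum of $\Id+F$ with the identity of $X$ belongs to $\mathcal Q_\eps$
and is weakly continuous. Therefore the iterates of $\Id+F$ from the origin
converge to a fixed point. By (i) and $cM\le1/2$, these iterates are
$(\xi_n(\tau),\xi_n(\sigma),cB_n(\tau,\sigma))$.
\end{proof}

\begin{theorem}[failure or stagnation]\label{t:smooth}
For every real array $\Lambda$ and every $\eps\in(0,1)$, at least one of the
following holds for Algorithm~\ref{a:lin}.
\begin{enumerate}
\item There are $T\in\mathcal Q_\eps$, with $\Id-T$ demiclosed at $0$, and
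$x_0\in X$ such that $(x_n)$ does not converge weakly to a fixed point.
\item There are $T\in\mathcal Q_\eps$, with $\Fix T=\{0\}$, and a unit vector
$x_0$ such that $\|x_n-x_0\|\le\eps$ for every $n$.
\end{enumerate}
In particular, no array gives weak convergence to a fixed point for all
$T\in\mathcal Q_\eps$ and all $x_0$.
\end{theorem}

\begin{proof}
Assume that (i) fails, so that Lemma~\ref{l:clock} applies. We let slower and
slower clocks push the iterates along $\gamma$, and use one further coordinate to
keep the displacement pointing inward.

Set $R=1000M^2/\eps$, and let $\kappa\in(0,1)$ be small. The smallness required
in Step~5 depends only on $f$, $R$ and $\eps$.

\medskip\noindent\emph{Step 1: The vector field.}
Write $X=\RR\oplus\ell^2\oplus\ell^2$, with points $x=(s,y,z)$, and let $z(k)$ be
the $k$th coordinate of $z$. Put $x_0=(R,\gamma_0,0)$. For $k\ge1$, define
\[
g_k(z)=f(2kz(k)),\qquad D_k=g_{17k}-g_{k+1},\qquad
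\psi_k=\frac{150M}{k^2}+\frac{2D_k}{k},
\]
and, with rates $\tau_k\in(0,\bar\tau]$ still to be chosen,
\begin{equation}\label{e:F}
F(s,y,z)=\sum_{k\ge1}\tau_kf(kz(k))
\Big(-\frac{2\psi_k(z)}{R},\ \frac{v_k}{\xi(\tau_k)},\ \frac{e_k}{k}\Big).
\end{equation}
The vector in large parentheses has norm at most $3/k$. We take
$\tau_k\le2^{-k}$ so small that the $k$th term and its first $k$ derivatives are
bounded by $\kappa2^{-k}$. Then $F$ is $C^\infty$, and $F$ and its derivative are
bounded by $\kappa$.

We also require integers $0=N_0<N_1<\cdots$ such that
\begin{align}
|\xi_n(\tau_k)|&\le4^{-k}&&(n<N_{k-1}),\label{e:early}\\
|\xi_n(\tau_k)/\xi(\tau_k)-1|&\le4^{-k}&&(n\ge N_k),\label{e:late}\\
|B_n(\tau_k,\tau_{17k})-B_n(\tau_k,\tau_{k+1})|&\le3/k&&(n\ge N_{17k}).
\label{e:ramsey}
\end{align}
To arrange this, start with $\Sigma_0=(0,\bar\tau]$. Given $N_{k-1}$ and a set
$\Sigma_{k-1}$ with infimum $0$, choose $\tau_k\in\Sigma_{k-1}$ small enough for
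the preceding bounds and for \eqref{e:early}. Next choose $N_k>N_{k-1}$ so that
\eqref{e:late} holds and
\[
|B_n(\tau_j,\tau_k)-B(\tau_j,\tau_k)|\le1/j\qquad(j<k,\ n\ge N_k).
\]
Since $B(\tau_k,\cdot)$ is bounded, it oscillates by at most $1/k$ on some
$\Sigma_k\subseteq\Sigma_{k-1}$ with infimum $0$. All later rates lie in
$\Sigma_k$, which gives \eqref{e:ramsey}.

Let $x_n=(s_n,y_n,z_n)$ be the iterates \eqref{e:lin} of $\Id+F$. For a given
$n$, let $K$ be the index with $N_{K-1}\le n<N_K$.

\medskip\noindent\emph{Step 2: The iterates follow the curve.}
By induction, $z_n(k)=\xi_n(\tau_k)/k$. By \eqref{e:early} and \eqref{e:late},
$g_l(z_n)=1$ for $l>K$ and $g_l(z_n)=0$ for $l<K$. Consequently,
\begin{equation}\label{e:D}
D_k(z_n)\ge0,\qquad D_k(z_n)=0\ \text{ if }K\le k,\qquad
D_k(z_n)=1\ \text{ if }k+1<K<17k.
\end{equation}
Moreover,
\begin{equation}\label{e:y}
y_n=\gamma_0+\sum_l\frac{\xi_n(\tau_l)}{\xi(\tau_l)}\,v_l
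=\gamma_{K-1}+\sum_lr_{l,n}v_l,
\end{equation}
where $|r_{K,n}|\le M$ and $|r_{l,n}|\le4^{-l}$ for $l\ne K$. For each fixed $l$
we have $r_{l,n}\to0$. Dominated convergence and $\|v_K\|\le2/K$ give
$\|y_n-\gamma_{K-1}\|\to0$. Hence
\begin{equation}\label{e:nocluster}
(x_n)\text{ has no norm convergent subsequence.}
\end{equation}

\medskip\noindent\emph{Step 3: The iterates stay near $x_0$.}
With $\Delta_{k,n}=B_n(\tau_k,\tau_{17k})-B_n(\tau_k,\tau_{k+1})$, we have
\[
s_n=R-\frac2R\sum_k\Big(\frac{150M}{k^2}\,\xi_n(\tau_k)+\frac2k\,\Delta_{k,n}\Big).
\]
If $k\ge K$, then $D_k(z_i)=0$ for all $i<n$, so $\Delta_{k,n}=0$. If $17k<K$,
then $|\Delta_{k,n}|\le3/k$ by \eqref{e:ramsey}. Fewer than $K$ indices remain,
and each satisfies $2|\Delta_{k,n}|/k\le68M/K$. Therefore
\[
|s_n-R|\le\frac2R\,(300M^2+12+68M)\le1.
\]
Also $\|y_n-\gamma_0\|\le2+4M$ by \eqref{e:y}, and $\|z_n\|\le2M$. Thus
\begin{equation}\label{e:stall}
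\|x_n-x_0\|\le9M\le\eps R/4 .
\end{equation}

\medskip\noindent\emph{Step 4: The field points inward at every iterate.}
By \eqref{e:D} and Lemma~\ref{l:curve}(i),(ii), we have
$\scal{v_k}{\gamma_{K-1}}\le2D_k(z_n)/k+2/k^2$. Since $\sum_l|r_{l,n}|\le2M$,
Lemma~\ref{l:curve}(iii) yields
\[
\scal{v_k}{y_n}\le\frac{2D_k(z_n)}k+\frac{138M}{k^2}.
\]
The right side is nonnegative, so it also bounds $\scal{v_k}{y_n}/\xi(\tau_k)$.
Furthermore, $z_n(k)/k\le M/k^2$, $\psi_k(z_n)\ge0$ and $2s_n/R\ge1$. Put
$\phi_k=\tau_kf(kz_n(k))$. Then \eqref{e:F} and the Cauchy--Schwarz inequality
give
\[
\scal{F(x_n)}{x_n}\le-11M\sum_k\frac{\phi_k}{k^2},\qquad
\|F(x_n)\|^2\le9\Big(\sum_k\phi_k\Big)\sum_k\frac{\phi_k}{k^2}
\le9\sum_k\frac{\phi_k}{k^2}.
\]
Since $\phi_k>0$ for $k>K$, the smooth function $G(x)=\scal{F(x)}{x}+\|F(x)\|^2$
satisfies $G(x_n)<0$ for every $n$.

\medskip\noindent\emph{Step 5: Correction away from the iterates.}
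By \eqref{e:nocluster} and separability, $X$ is covered by countably many open
balls, each containing $x_n$ for only finitely many $n$. Let $c_j$ and $r_j$,
$j\ge1$, be their centers and radii. Set
\[
\delta(x)=\sum_j\alpha_jf\big(\|x-c_j\|^2/r_j^2\big).
\]
Here $\alpha_j>0$ is so small that the $j$th term and its first $j$ derivatives
are bounded by $\kappa2^{-j}$, and that the term is at most $2^{-j}|G(x_n)|$ at
every $x_n$. Then $\delta$ is smooth and positive, and $G(x_n)\le-\delta(x_n)$.

Let $\rho(t)=\int_{-\infty}^tf(-u)\,du$. This function is nonnegative, vanishes
for $t\le-1$, and satisfies $t<\rho(t)\le|t|+1$. Both $\rho'(t)$ and
$\rho(t)-t\rho'(t)$ are bounded. Hence $\theta=\delta\,\rho(G/\delta)$ is smooth,
and
\[
\theta\ge0,\qquad\theta>G,\qquad\theta(x_n)=0\ \text{ for every }n.
\]
On the ball $U=\{x:\|x-x_0\|\le R/2\}$, both $\theta$ and $\nabla\theta$ are
$O(\kappa)$, with constants depending only on $f$ and $R$. Put
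$\omega(x)=f(4\|x-x_0\|^2/R^2)$, which vanishes outside $U$, and define
\[
Tx=\omega(x)\big(x+F(x)-\theta(x)x\big)+\big(1-\omega(x)\big)(1-\kappa)x .
\]
For small $\kappa$, the mapping $\Id-T$ is $\eps$-Lipschitz and $\theta\le1/2$ on
$U$. For $x\in U$ we have $\|x\|^2\ge2$, so
\[
\|x+F(x)-\theta(x)x\|^2-\|x\|^2\le2G(x)-2\theta(x)(1-\theta(x))\|x\|^2
\le2\big(G(x)-\theta(x)\big)<0 .
\]
It follows that $T0=0$ and $\|Tx\|<\|x\|$ for all $x\ne0$. Thus
$T\in\mathcal Q_\eps$ and $\Fix T=\{0\}$.

By \eqref{e:stall}, $\omega(x_n)=1$, so $Tx_n=x_n+F(x_n)$. The iterates of $T$
from $x_0$ are therefore the points $x_n$. Rescaling the space by $1/\|x_0\|$ and
using \eqref{e:stall}, we obtain (ii).
\end{proof}

\begin{remark}
We compare Theorem~\ref{t:smooth} with earlier work.
\begin{enumerate}
\item The iteration $x_{n+1}=(x_n+Tx_n)/2$ is $\eps$-convergent \cite{Dotson}.
So is Halpern's iteration for $(\Id+T)/2$ with the usual parameters
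\cite{Mainge}. Both therefore stagnate as in alternative (ii). Combettes and
Glaudin \cite{CG} give convergence results for iterations on the affine hull of
the orbit, including inertial ones.
\item The Lipschitz constant $1+\eps$ cannot be lowered to $1$, and $X$ cannot be
finite-dimensional. In either case $\Id-T$ would be demiclosed at $0$, and the
iterations in (i) would converge.
\item The examples of Genel and Lindenstrauss \cite{GL}, Hundal \cite{Hundal},
and Bauschke and Tung \cite{BT} show that particular iterations for nonexpansive
mappings need not converge in norm. There, weak convergence to a fixed point
survives. Here it fails, and the iteration is arbitrary within
Algorithm~\ref{a:lin}.
\item The method \eqref{e:bcw}, which is related to \cite{TTK}, converges in norm
for every mapping in $\mathcal Q_\eps$. It thereby supplies a successful array
for each pair $(T,x_0)$, so the counterexample has to depend on $\Lambda$.
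\end{enumerate}
\end{remark}

\section{Auxiliary evaluation points}

A method may probe $T$ at points that are not meant to approximate a solution.
We model this by an infinite set $J\subseteq\NN$ of \emph{output} indices, and ask
nothing of $x_n$ for $n\notin J$. Our goal is to refute the following property.
\begin{equation}\tag{P}\label{e:P}
\begin{gathered}
\text{For every fixed-point closed quasi nonexpansive $T$ with $\Fix T=\{0\}$}\\
\text{and every $x_0$, the sequence $(x_n)_{n\in J}$ converges weakly to $0$.}
\end{gathered}
\end{equation}

We first remove repeated evaluations. Pad the rows of $\Lambda$ with zeros, row
$0$ being the zero row, and inspect $n=1,2,\dots$ in turn. If row $n$ equals an
earlier row, let $j$ be the first such row; add column $n$ to column $j$, and
replace column $n$ by zero. This changes only later rows, and it changes no
iterate because $x_n=x_j$. Call all other indices \emph{new}. We may thus assume
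that new indices have distinct rows and that all other columns vanish.

A \emph{history} of length $N$ is a tuple $h=(w_0,y_0,\dots,y_{N-1})$ of vectors
in a Hilbert space, or of real numbers. It determines
\begin{equation}\label{e:hist}
w_n=w_0+\sum_{i<n}\lambda_{n,i}(y_i-w_i)\qquad(n\le N).
\end{equation}
It is \emph{admissible} if $\|y_i\|\le\|w_i\|$ for all $i<N$. Equivalently,
$y_i=M_iw_i$ for some linear operators with $\|M_i\|\le1$.

We single out the infinite history in $\ell^2$ given by
\begin{equation}\label{e:ref}
\tilde w_0=e_0,\qquad\tilde y_i=\tfrac12\|\tilde w_i\|\,e_{i+1}.
\end{equation}
By induction on $n$, the vectors $\tilde w_0$ and $\tilde y_i-\tilde w_i$, $i<n$,
form a basis of $\operatorname{span}\{e_0,\dots,e_n\}$, and $\tilde w_n\ne0$. In
particular, the points $\tilde w_i$ with $i$ new are distinct. They allow a single
mapping to imitate operators that depend on the index.

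\begin{lemma}\label{l:index}
Assume \eqref{e:P}. Let $(M_i)$ be linear operators of norm at most $1$ on a
separable Hilbert space $W$, and suppose that
\begin{equation}\label{e:sep}
\liminf_i\|w-M_iw\|>0\qquad\text{for every }w\ne0 .
\end{equation}
If $y_i=M_iw_i$ for all $i$ in \eqref{e:hist}, then $(w_n)_{n\in J}$ converges
weakly to $0$.
\end{lemma}

\begin{proof}
On $\ell^2\oplus W$, set $T(\tilde w_i,w)=(\tilde y_i,M_iw)$ for new $i$, and set
$T=0$ elsewhere. Then $\|Tx\|\le\|x\|$ for all $x$.

Suppose that $(a^m,w^m)\to(a,w)$ and $(\Id-T)(a^m,w^m)\to0$. The first component
of this residual has norm at least $\|a^m\|/2$, so $a=0$. Since each $\tilde w_i$
is nonzero, we may pass to a subsequence along which either $T(a^m,w^m)=0$, or
$a^m=\tilde w_{i_m}$ with new indices $i_m\to\infty$. In the first case $w=0$. In
the second, $\|w-M_{i_m}w\|\to0$, and $w=0$ by \eqref{e:sep}.

Thus $\Fix T=\{0\}$, and $T$ is quasi nonexpansive and fixed-point closed. Its
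iterates from $(\tilde w_0,w_0)$ are $(\tilde w_n,w_n)$, so \eqref{e:P} gives the
result.
\end{proof}

\begin{lemma}\label{l:cert}
Assume \eqref{e:P}. There are $C\ge1$ and numbers $m_{n,i}\ge0$, for $n\in J$ and
$i<n$, such that $\sup_nm_{n,i}<\infty$ for each $i$, and every real history of
length $n\in J$ satisfies
\begin{equation}\label{e:cert}
w_n^2+\sum_{i<n}m_{n,i}(w_i^2-y_i^2)\le Cw_0^2 .
\end{equation}
\end{lemma}

\begin{proof}
We claim that, for some $C\ge1$, every admissible history of length $n\in J$
satisfies $\|w_n\|^2\le C\|w_0\|^2$. Otherwise there are admissible histories of
lengths $n_j\in J$, in finite-dimensional spaces $W_j$, with $\|w_0\|=2^{-j}$ and
$\|w_{n_j}\|\ge j$. Realize the $j$th history by operators $M_{j,i}$ of norm at
most $1$, with $M_{j,i}=0$ for $i\ge n_j$. The operators $M_i=\bigoplus_jM_{j,i}$
satisfy \eqref{e:sep} and produce unbounded outputs. This contradicts
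Lemma~\ref{l:index}.

Fix $n\in J$, and consider the vectors
\[
\big(\|w_n\|^2-C\|w_0\|^2,\ (\|w_i\|^2-\|y_i\|^2)_{i<n}\big)\in\RR^{n+1}
\]
arising from all histories of length $n$ in Hilbert spaces. They form a convex
cone, as one sees by taking orthogonal sums. By the claim, this cone misses the
open positive orthant. So there is a nonzero vector $(\mu,(m_{n,i})_i)$ with
nonnegative entries whose inner product with every member of the cone is
nonpositive.

For the history \eqref{e:ref}, we have
$\|\tilde w_i\|^2-\|\tilde y_i\|^2=\frac34\|\tilde w_i\|^2>0$. Hence $\mu>0$, and
we normalize $\mu=1$. This gives \eqref{e:cert}, and the same history shows that
$\frac34m_{n,i}\|\tilde w_i\|^2\le C$.
\end{proof}

Fix a free ultrafilter $\mathcal U$ on $\NN$ containing $J$. For a history $h$ of
length $N\le n$, let $\sI_nh$ and $\sO_nh$ be its extensions to length $n$ by the
rules $y_i=w_i$ and $y_i=0$, respectively.

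A \emph{form} is a sequence $\ell=(\ell_N)_{N\geq0}$, where $\ell_N$ is a linear
functional on the real histories of length $N$. We write $\ell(h)$ for
$\ell_N(h)$, and apply $\ell$ to vector histories by using the same coefficients.
When the limits exist, define
\[
(\sI\ell)(h)=\lim_{n\to\mathcal U}\ell(\sI_nh),\qquad
(\sO\ell)(h)=\lim_{n\to\mathcal U}\ell(\sO_nh),\qquad
p(h)=\lim_{n\to\mathcal U}w_n(\sI_nh).
\]
Thus $p(h)$ is the eventual output if all further displacements vanish.

\begin{lemma}\label{l:anchor}
Assume \eqref{e:P}. There is a vector space $\mathcal L$ of forms on which $\sI$
and $\sO$ act as linear idempotents, such that $p\in\mathcal L$ and $\sI p=p$.
Moreover, there is $a\in\mathcal L$ with
\[
\sI a=\sI\sO a=a,\qquad\lim_{r\to\infty}\big((\sI\sO)^rp\big)(h)=a(h)
\quad\text{for every history }h.
\]
\end{lemma}

\begin{proof}
For a real history $h$ of length $N$ and for $n\in J$ with $n\ge N$, put
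\[
V_{N,n}(h)=\sup_{y_N,\dots,y_{n-1}\in\RR}
\Big\{w_n^2+\sum_{N\le i<n}m_{n,i}(w_i^2-y_i^2)\Big\}.
\]
Choosing $y_i=w_i$ for the lower bound and using \eqref{e:cert} for the upper
bound, we get
\begin{equation}\label{e:V}
w_n(\sI_nh)^2\le V_{N,n}(h)\le Cw_0^2+\sum_{i<N}m_{n,i}y_i^2 .
\end{equation}
A partial supremum of a quadratic form, if finite everywhere, is a quadratic
form. Hence $V_N=\lim_{n\to\mathcal U}V_{N,n}$ is a positive semidefinite
quadratic form. By its definition,
\begin{equation}\label{e:Vmono}
V_{N'}(\sI_{N'}h)\le V_N(h),\qquad V_{N'}(\sO_{N'}h)\le V_N(h)\qquad(N'\ge N).
\end{equation}

Let $|\ell|_N$ be the least $c\in[0,\infty]$ with $\ell_N^2\le c^2V_N$. This is a
Euclidean norm on those functionals $\ell_N$ for which it is finite. Let
$\mathcal L$ be the Banach space of forms with
$\|\ell\|_\infty=\sup_N|\ell|_N<\infty$. The seminorm
$\|\ell\|_*=\lim_{N\to\mathcal U}|\ell|_N$ on $\mathcal L$ satisfies the
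parallelogram law. By \eqref{e:Vmono}, $\sI$ and $\sO$ are defined on
$\mathcal L$, and
\begin{equation}\label{e:gain}
\max\{\|\sI\ell\|_\infty,\|\sO\ell\|_\infty\}\le\|\ell\|_*\le\|\ell\|_\infty .
\end{equation}
By \eqref{e:V}, $p\in\mathcal L$. For $n'\ge n$ we have
$\sI_{n'}\sI_nh=\sI_{n'}h$ and $\sO_{n'}\sO_nh=\sO_{n'}h$. These identities give
$\sI^2=\sI$, $\sO^2=\sO$ and $\sI p=p$.

On the Hilbert space obtained from $(\mathcal L,\|\cdot\|_*)$ by taking the
quotient and completing, $\sI$ and $\sO$ induce idempotents of norm at most $1$.
These are orthogonal projections. By von Neumann's theorem \cite{vN}, the powers
of a product of two orthogonal projections converge strongly. So $(\sI\sO)^rp$ is
Cauchy for $\|\cdot\|_*$. Applying $\sI\sO$ once more and using \eqref{e:gain},
we see that it is Cauchy for $\|\cdot\|_\infty$. Its limit $a$ has the stated
properties.
\end{proof}

The form $a$ plays the role of an anchor. In the next proof we keep it almost
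constant while the remainder $p-a$ is carried along the curve.

\begin{theorem}[failure with auxiliary points]\label{t:aux}
For every real array $\Lambda$ and every infinite set $J\subseteq\NN$, there are
a fixed-point closed quasi nonexpansive mapping $T\colon X\to X$ with
$\Fix T=\{0\}$ and a point $x_0$ such that the sequence $(x_n)_{n\in J}$ of
Algorithm~\ref{a:lin} does not converge weakly to $0$.
\end{theorem}

\begin{proof}
Assume \eqref{e:P}. Put $q=p-a$ and $d=\sO a-a$. By Lemma~\ref{l:anchor},
\begin{equation}\label{e:qd}
\sI q=q,\qquad(\sI\sO)^rq\to0\ \text{ pointwise},\qquad\sI d=\sO d=0 .
\end{equation}

\medskip\noindent\emph{Step 1: Blocks of projections.}
Let $h$ be an admissible history and let $P$ be an orthogonal projection. Write
$P^\perp=\Id-P$. The extension $h'$ of $h$ to length $n$ by the rule $y_i=Pw_i$
equals $P(\sI_nh)+P^\perp(\sO_nh)$. So, for $\ell\in\mathcal L$,
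\begin{equation}\label{e:block}
\lim_{n\to\mathcal U}\ell(h')=P(\sI\ell)(h)+P^\perp(\sO\ell)(h),\qquad
\lim_{n\to\mathcal U}w_n(h')=Pp(h).
\end{equation}
The second formula uses $w_n(\sO_nh)\to0$ along $J$, which is
Lemma~\ref{l:index} with $M_i=0$ for large $i$. These limits hold in norm,
because all vectors involved lie in one finite-dimensional space.

Now let $Q$ be an orthogonal projection whose range contains that of $P$. Extend
$h$ by $2r$ successive blocks using $Q,P,\dots,Q,P$, which end at lengths
$n_1<\dots<n_{2r}$. Call the result $h'$. Take limits along $\mathcal U$, first
in $n_{2r}$ and last in $n_1$. By repeated use of \eqref{e:block}, the iterated
limit of $\ell(h')$ is
\begin{equation}\label{e:word}
P(\sI\ell)(h)+(Q-P)\big((\sI\sO)^r\ell\big)(h)+Q^\perp(\sO\ell)(h),
\end{equation}
and that of the last iterate $w_{n_{2r}}$ is $Pp(h)$. By choosing
$n_1,\dots,n_{2r}\in J$ successively, we can approximate finitely many such
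iterated limits at once, with any given accuracy.

\medskip\noindent\emph{Step 2: The projections.}
On histories of length $0$, we have $p(w_0)=w_0$ and $a(w_0)=\alpha w_0$ for some
$\alpha\in\RR$. Choose $\beta>0$ with $4\beta^2(1+2|\alpha|)\le1/100$. In
$W=\RR\oplus\ell^2$, set
\[
u_k=\frac{(1,\beta\gamma_k)}{\sqrt{1+\beta^2}},\qquad
\pi_k=\prod_{j<k}\scal{u_j}{u_{j+1}} .
\]
Since $1-\scal{u_k}{u_l}\le\beta^2\|\gamma_k-\gamma_l\|^2/2$,
Lemma~\ref{l:curve}(i) gives
\begin{equation}\label{e:near}
1-4\beta^2\le\pi_k\le1,\qquad1-4\beta^2\le\scal{u_0}{u_k}\le1 .
\end{equation}
Let $P_k$ and $Q_k$ be the orthogonal projections onto $\RR u_k$ and
$\operatorname{span}\{u_k,u_{k+1}\}$.

Every $(t,y)$ in the range of $Q_k$ has
$y\in\operatorname{span}\{\gamma_k,\gamma_{k+1}\}$. It also has
$\|y\|\ge\beta|t|/\sqrt2$, because $\scal{\gamma_k}{\gamma_{k+1}}\ge0$. If such
vectors converge in norm along a sequence $k\to\infty$, their second components
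tend to $0$, since the supports move off to infinity. Their first components then
tend to $0$ as well. Therefore
\begin{equation}\label{e:escape}
\liminf_k\|w-P_kw\|\ge\liminf_k\|w-Q_kw\|>0\qquad(w\ne0).
\end{equation}

\medskip\noindent\emph{Step 3: The history.}
Start with $h_0=(u_0)$. Given $h_k$, apply Step~1 with $P=P_k$, $Q=Q_k$ and $r$
large. By \eqref{e:qd} and \eqref{e:word}, we obtain an extension $h_{k+1}$, of
length $N_{k+1}\in J$, for which each of the following holds with an error of norm
at most $2^{-k}/100$:
\begin{align}
d(h_{k+1})&\approx0,&
a(h_{k+1})&\approx a(h_k)+Q_k^\perp d(h_k),\label{e:ad}\\
Q_kq(h_{k+1})&\approx P_kq(h_k),&
w_{N_{k+1}}&\approx P_kp(h_k).\label{e:qw}
\end{align}
Since $d(h_0)\in\RR u_0$, we have $Q_0^\perp d(h_0)=0$. Summing the errors in
\eqref{e:ad} gives
\[
\|a(h_k)-\alpha u_0\|\le0.04 .
\]
Take the inner product of the first relation in \eqref{e:qw} with $u_{k+1}$. As
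$q(h_0)=(1-\alpha)u_0$, induction gives
\[
|\scal{q(h_k)}{u_k}-(1-\alpha)\pi_k|\le0.02 .
\]
By \eqref{e:near} and the choice of $\beta$, it follows that
\[
\scal{p(h_k)}{u_k}\ge(1-\alpha)\pi_k+\alpha\scal{u_0}{u_k}-0.06\ge0.93 .
\]
The second relation in \eqref{e:qw} now yields
\[
\scal{w_{N_{k+1}}}{u_0}\ge0.93\cdot0.99-0.01>0.9\qquad\text{for every }k .
\]

The histories $h_k$ together form an infinite history with $y_i=M_iw_i$, where
$M_i\in\{P_k,Q_k\}$ during the $k$th extension. By \eqref{e:escape}, these
operators satisfy \eqref{e:sep}. Lemma~\ref{l:index} then gives
$w_{N_k}\rightharpoonup0$, a contradiction.
\end{proof}

\begin{remark}
We close with the scope of the results and the sources of the tools.
\begin{enumerate}
\item Theorem~\ref{t:aux} works within the hypotheses of \cite[Theorem~2.3]{BCW}.
Under those hypotheses, prescribed coefficients cannot deliver even weak
convergence to a unique fixed point, whatever finite number of auxiliary
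evaluations is made between outputs.
\item Neither of our theorems contains the other. Theorem~\ref{t:smooth} gives a
smooth mapping, but its first alternative concerns the whole sequence of
evaluation points. Theorem~\ref{t:aux} allows any $J$, but its mapping need not
be continuous. We do not know whether a continuous counterexample exists for
every $\Lambda$ and $J$.
\item The use of Gram matrices and duality for methods with fixed coefficients
follows Drori and Teboulle \cite{DT}. The separation argument in
Lemma~\ref{l:cert} is a lossless S-procedure in the spirit of Megretski and Treil
\cite{MT}. The forms $V_N$ are storage functions in the sense of Willems
\cite{Willems}.
\end{enumerate}
\end{remark}

\end{document}
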